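# How Many Cache Profiles Does Location-Aware Edge Caching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location-aware caching gives every edge node its own set of files, whereas location-oblivious caching gives all nodes the same set. This paper studies the range in between, where the network uses at most $k$ distinct sets, called profiles. Under the linear popularity model of Yang *et al.* with $d$ content attributes, we ask what fraction of the location-aware hit rate can always be retained. We prove that the answer is exactly $k/(d+1)$ for every $k\le 2\sqrt d-2$ and every cache size. A randomized algorithm delivers this fraction in expectation to each node, without knowing any location feature. The range is sharp: when $d\ge64$ is a power of 4, the formula fails for every larger $k$. Past the threshold, the guarantee stalls at $(2+o(1))/\sqrt d$. It stays of order $1/\sqrt d$ for any polynomial number of profiles, and a constant fraction requires exponentially many. Geometrically, the result extends Minkowski's bound on the asymmetry of a convex body from one point to $k$ points.

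## I. Introduction

Caching at the edge of a mobile network shortens delivery and relieves the backhaul, provided that the cached files are the ones local users request. Because tastes differ from place to place, the best cache differs from one edge node (EN) to another. Yang *et al.* [1] describe this diversity by a linear model, in which the demand for a file is the inner product of $d$ content attributes with a location feature vector, plus a location-dependent noise term. They give two online algorithms that learn a separate cache for each EN. In their experiments, both outperform a location-oblivious benchmark that stores the same files everywhere.

These two policies are the ends of a scale. An operator may prefer to maintain a few cache profiles, each of which is prepared once and multicast to a group of ENs. Indeed, location awareness is motivated in [1] by categories of places, such as residential and business areas. It is then natural to ask how much of the location-aware hit rate survives when only $k$ profiles are allowed.

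One might expect each profile to cover one dimension of taste, so that $k$ profiles retain about $k/d$ of the hits and about $d$ profiles retain a constant fraction. In this paper, we show that this rule is exact at first and breaks down near $k=2\sqrt d$. Let $\phi(d,k)$ be the fraction that $k$ profiles retain in the worst case. Our contributions are the following.

- We prove that $\phi(d,k)=k/(d+1)$ for $k=1$ and for all $k\le2\sqrt d-2$, whatever the cache size. The guarantee does not depend on the numbers of ENs and files, and the algorithm that achieves it chooses the profiles from the content attributes alone.
- We show that the threshold cannot be raised even by one when $d\ge 64$ is a power of 4. For general $d$ and $k=o(d)$, we obtain $\phi(d,k)=(1+o(1))\min\{k/d,\,2/\sqrt d\}$.
- We show that, along powers of 4, the plateau at $2/\sqrt d$ lasts until $k$ is of order $d^{3/2}$ and no longer. We determine the order of $\phi(d,k)$ for all polynomially bounded $k$. For larger $k$ we determine it up to the square root of a logarithm.

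Section II discusses earlier work, and Section III states the problem. Section IV gives the algorithm and the exact formula. Section V treats larger numbers of profiles. Section VI evaluates and discusses the bounds, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Choosing $k$ catalogs to serve many customers is the catalog segmentation problem of Kleinberg *et al.* [2], who studied how well the best choice can be approximated. In databases, Nanongkai *et al.* introduced small sets of items that approximately maximize every linear utility [3], and Xie *et al.* sharpened the bounds [4]. Those bounds are aimed at fixed $d$ and growing $k$. Storandt and Funke [5] and Luenam *et al.* [6] gave algorithms for the average-case version. Our question concerns the value of the best $k$ profiles relative to full customization, including when $k$ is far smaller than $d$.

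The closest results come from convex geometry. The case $k=1$ is equivalent to the classical fact that the Minkowski asymmetry of a $d$-dimensional convex body is at most $d$ [7]. Matsumoto and Kimura expressed this asymmetry as a capacity to store information [8]. For many points, Barvinok proved that every compact set in $\mathbb R^d$ contains at most $4d$ points that preserve the maximum modulus of every linear function within a factor $3\sqrt d$ [9, Lemma 3.1]. He improved the factor for larger sets by using Chebyshev polynomials. Alon used a related polynomial method to bound the rank of matrices close to the identity [10].

In our setting, Barvinok's lemma yields $4(d+1)$ profiles that retain $1/(3\sqrt{d+1})$ of the hits at all ENs simultaneously. Keeping $k$ of them at random guarantees $k/(12(d+1)^{3/2})$, which does not improve on the single-profile bound for $k\le12\sqrt{d+1}$. We retain about $2/\sqrt d$ of the total hits with only $2\sqrt d$ profiles, and show that both constants are asymptotically optimal. To our knowledge, neither the exact formula for $k\ge2$ nor its threshold has been obtained before.

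The tools we use are established ones. They are the design theorem of Kiefer and Wolfowitz [11] and the volume sampling of Deshpande *et al.* [12]. Nikolov *et al.* used volume sampling to round fractional designs for a different objective [13]. Our hard instances are built from Kerdock line systems [14] and from graphs of polynomials, as in [15]. The main new ingredient is the coverage inequality in Lemma 3.

## III. System Model and Problem Formulation

### A. Network Model

There are $N$ ENs and a library $\mathcal F$ of $F$ files of equal size. Each EN stores $c<F$ files. A *profile* is a set $S\subseteq\mathcal F$ with $|S|=c$. In a given time slot, the operator publishes a *menu* $\mathcal M$ of at most $k$ profiles, and each EN stores one of them. We suppress the time index.

### B. Content Popularity and Location Diversity

File $f$ has an attribute vector $\boldsymbol x_f\in\mathbb R^d$, and EN $n$ has a location feature vector $\boldsymbol\theta_n\in\mathbb R^d$. Following [1, Eq. (1)], the demand for $f$ at $n$ is

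$$d_{f,n}=\boldsymbol x_f^\top\boldsymbol\theta_n+w_n\ \ge 0, \tag{1}$$

where $w_n$ is the noise term of the EN. We assume nothing about $\boldsymbol\theta_n$ or $w_n$ except that all demands are nonnegative.

We take the attributes of a file to be the same at all ENs, as is the case for genre, length, quality and global view counts. The model in [1] also permits EN-specific attributes. With those, $d=1$ already represents every demand matrix, so no guarantee in terms of $d$ and $k$ is possible.

Write $\boldsymbol x_S=\sum_{f\in S}\boldsymbol x_f$. The hit rate of profile $S$ at EN $n$, counted as a number of requests, is

$$h_n(S)=\sum_{f\in S}d_{f,n}=\boldsymbol x_S^\top\boldsymbol\theta_n+cw_n .$$

It is a nonnegative affine function of $\boldsymbol x_S$.

### C. Problem Formulation

Let $h_n^\ast=\max_S h_n(S)$. The location-aware hit rate and the best hit rate with $k$ profiles are

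$$H^\ast=\sum_{n=1}^N h_n^\ast,\qquad H_k=\max_{|\mathcal M|\le k}\ \sum_{n=1}^N\ \max_{S\in\mathcal M}h_n(S).$$

Thus $H_1$ is the best location-oblivious hit rate. We study the worst-case *retention*

$$\phi(d,k)=\inf\ \frac{H_k}{H^\ast},$$

where the infimum is over all $N$, all $F$ and all demands of the form (1) with $H^\ast>0$. It is nondecreasing in $k$ and nonincreasing in $d$. The next lemma, proved in Appendix A, explains why $c$ is absent from the notation.

**Lemma 1.** *The value of $\phi(d,k)$ is the same for every cache size $c$.*

## IV. Volume Sampling Based Profile Selection

### A. Optimal Design on the Profiles

We use the following form of the Kiefer–Wolfowitz theorem [11].

**Lemma 2.** *Let $\mathcal V$ be a $D$-dimensional space of real functions on a finite set $\mathcal S$. There are a probability distribution $\pi$ on $\mathcal S$ and vectors $\boldsymbol v_i\in\mathbb R^D$, $i\in\mathcal S$, such that $\mathcal V$ consists of the functions $i\mapsto\boldsymbol a^\top\boldsymbol v_i$, and*

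$$\sum_i\pi_i\boldsymbol v_i\boldsymbol v_i^\top=\boldsymbol I_D,\qquad \|\boldsymbol v_i\|^2\le D\ \text{ for all } i,\qquad \|\boldsymbol v_i\|^2=D\ \text{ if }\pi_i>0. \tag{2}$$

To construct them, let $\boldsymbol b_i$ list the values at $i$ of a basis of $\mathcal V$. Choose $\pi$ to maximize the determinant of $\boldsymbol V=\sum_i\pi_i\boldsymbol b_i\boldsymbol b_i^\top$, and put $\boldsymbol v_i=\boldsymbol V^{-1/2}\boldsymbol b_i$.

Let $\mathcal S$ be any nonempty list of candidate profiles, let $\mathcal V$ be the affine functions of $\boldsymbol x_S$ on this list, and put $D=d+1$. If $\dim\mathcal V<D$, append $D-\dim\mathcal V$ placeholders to $\mathcal S$ and allow functions to take arbitrary values on them. Each $h_n$ is set to zero on the placeholders. In all cases, $\mathcal V$ now has dimension $D$ and contains the constants and every $h_n$.

By (2), every $h\in\mathcal V$ satisfies

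$$h(j)=\sum_i\pi_i\,(\boldsymbol v_j^\top\boldsymbol v_i)\,h(i),\qquad j\in\mathcal S. \tag{3}$$

### B. VSOD Caching Algorithm

> **Algorithm 1.** VSOD: **V**olume **S**ampling from an **O**ptimal **D**esign
>
> **Input:** a candidate list $\mathcal S$, the attribute vectors, and $k\le D$.
>
> 1. *Design.* Compute $\pi$ and the vectors $\boldsymbol v_i$ as above.
> 2. *Sample.* Draw a $k$-element set $\mathcal M\subseteq\mathcal S$ with probability
> $$\binom Dk^{-1}\det\big[\boldsymbol v_i^\top\boldsymbol v_j\big]_{i,j\in\mathcal M}\ \prod_{i\in\mathcal M}\pi_i .$$
> 3. *Publish.* Replace each placeholder by an arbitrary profile, and let every EN store its best profile on the menu.

The probabilities sum to one, as shown in Appendix B. The determinant discourages profiles that serve the same tastes. This matters for exactness: on the extremal instance of Theorem 1, independent draws from $\pi$ retain only $1-(1-1/D)^k$.

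### C. Performance Analysis

Identity (3) expresses the value of the best profile as a signed combination of the values on the design. The next lemma shows that the random menu covers every set at least in proportion to its signed weight.

**Lemma 3.** *Suppose that $k=1$ or $2\le k\le2\sqrt d-2$. For every $j\in\mathcal S$ and $B\subseteq\mathcal S$, the set drawn in Step 2 satisfies*

$$\mathbb P\{\mathcal M\cap B\ne\emptyset\}\ \ge\ \frac k{d+1}\sum_{i\in B}\pi_i\,\boldsymbol v_j^\top\boldsymbol v_i .$$

The proof is in Appendix B. Applying the lemma to the level sets of $h_n$ gives our main result.

**Theorem 1.** *Suppose that $k=1$ or $2\le k\le2\sqrt d-2$. For every candidate list and every EN with demands of the form (1), VSOD satisfies*

$$\mathbb E\Big[\max_{S\in\mathcal M}h_n(S)\Big]\ \ge\ \frac k{d+1}\,\max_{S\in\mathcal S}h_n(S). \tag{4}$$

*Moreover,*

$$\phi(d,k)=\frac k{d+1}.$$

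The proof is in Appendix C. When $\mathcal S$ contains all profiles, the menu is drawn without reference to any $\boldsymbol\theta_n$ or $w_n$. The theorem shows that an operator who knows them all has no better worst-case guarantee.

The full list has $\binom Fc$ entries. It can be cut to at most $N$ entries if estimates $\tilde{\boldsymbol\theta}_n$ are available, for example from the ridge regression or the $H_\infty$ filter of [1].

**Corollary 1.** *Let $k$ be as in Theorem 1, and let $\|\boldsymbol x_f\|\le\eta$ for all $f$. Let $\mathcal S$ contain, for each $n$, a profile maximizing $\boldsymbol x_S^\top\tilde{\boldsymbol\theta}_n$. If EN $n$ stores a profile $S_n$ that maximizes the same score over the menu, then*

$$\mathbb E\,[h_n(S_n)]\ \ge\ \frac k{d+1}\,h_n^\ast-4c\eta\,\|\tilde{\boldsymbol\theta}_n-\boldsymbol\theta_n\| ,$$

*where the expectation is over the draw of the menu.*

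## V. Saturation of the Retention

### A. Instances with Many Weakly Overlapping Tastes

The extremal instance in Theorem 1 has $d+1$ locations with disjoint tastes. A $d$-dimensional model can also hold far more locations, each with its own favorite file and little interest in the others. A menu then serves most ENs only through this small overlap. Such instances give the following bounds, proved in Appendix D.

**Theorem 2.**

*(a) If $d\ge4$ is a power of 4, then*

$$\phi(d,k)\le\frac2{\sqrt d+1}+\frac{2k}{d(d+2)} .$$

*If in addition $d\ge64$, then $\phi(d,k)=k/(d+1)$ holds if and only if $k\le2\sqrt d-2$.*

*(b) For every prime $q\le\sqrt d$ and every integer $1\le r<q$,*

$$\phi(d,k)\le\frac rq+\frac k{q^{r+1}} .$$

*The instances have binary attributes, nonnegative location features and no noise.*

*(c) For $d\ge2$, we have $\phi(d,k)\le4\sqrt{\ln(kd)/d}+1/d$.*

### B. Guarantees for Large Menus

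To pass the level $2/\sqrt d$, we apply Lemma 2 to polynomials of higher degree. This is an averaged version of Barvinok's argument [9], combined with a threshold rule of the kind used in prophet inequalities [16]. Let $T_r$ be the Chebyshev polynomial of degree $r$, and let $D_r=\binom{d+r}r$.

**Theorem 3.** *For every integer $r\ge1$ and every $a\in(0,1)$,*

$$\phi(d,k)\ \ge\ \min\Big\{a,\ k(1-a)\Big(\frac1{D_r}-\frac1{T_r(2/a-1)^2}\Big)\Big\}.$$

The proof is in Appendix E.

### C. The Retention over the Whole Range

The three theorems combine as follows. Details are in Appendix F.

**Corollary 2.** *As $d\to\infty$, the following statements hold.*

1. *If $k=o(d)$, then $\phi(d,k)=(1+o(1))\min\{k/d,\,2/\sqrt d\}$. Along powers of 4, this holds for all $k=o(d^{3/2})$.*
2. *If $k\ge5d^{3/2}$ and $d$ is large enough, then $\phi(d,k)\ge3/\sqrt d$.*
3. *For each fixed $A\ge1$ and all $k\le d^A$, we have $\phi(d,k)=\Theta(\min\{k/d,\,1/\sqrt d\})$, with constants depending only on $A$.*
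4. *There are absolute constants $C_1,C_2>0$ such that, for $2\sqrt d\le k\le e^d$,*

$$C_1\sqrt{\frac{\ln k}{d\,\ln(ed/\ln k)}}\ \le\ \phi(d,k)\ \le\ C_2\sqrt{\frac{\ln k}d}.$$

In particular, guaranteeing any fixed positive fraction of the location-aware hit rate requires $e^{\Omega(d)}$ profiles.

## VI. Numerical Illustration and Discussions

### A. Numerical Illustration

Table I evaluates Theorem 1 and Theorem 2(a). For $d=1024$, going from 1 profile to 62 multiplies the guarantee by 62. Going on to 1024 profiles improves it by less than a further 3.5%.

**Table I.** Worst-case retention, with $k_0=2\sqrt d-2$.

| $d$ | $k_0$ | $\phi(d,1)$ | $\phi(d,k_0)$ | Upper bound on $\phi(d,d)$ |
|---|---|---|---|---|
| 64 | 14 | 0.0154 | 0.2154 | 0.2526 |
| 256 | 30 | 0.0039 | 0.1167 | 0.1254 |
| 1024 | 62 | 0.0010 | 0.0605 | 0.0626 |
| 4096 | 126 | 0.0002 | 0.0308 | 0.0313 |

### B. Discussions

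*1) Geometric form.* Let $K\subset\mathbb R^d$ be a polytope, and let $k$ be as in Theorem 1. Take the vertices as files, with $c=1$. For a linear function $\ell$, use the demand $\ell-\min_K\ell$. Then (4) provides random vertices $\boldsymbol z_1,\dots,\boldsymbol z_k$, with a law that does not depend on $\ell$, such that

$$\mathbb E\Big[\max_{i\le k}\ell(\boldsymbol z_i)\Big]-\min_K\ell\ \ge\ \frac k{d+1}\Big(\max_K\ell-\min_K\ell\Big).$$

For $k=1$ and $\bar{\boldsymbol z}=\mathbb E\boldsymbol z_1$, this is the classical inclusion $-(K-\bar{\boldsymbol z})\subseteq d(K-\bar{\boldsymbol z})$. The simplex therefore remains an extremal body up to $k=2\sqrt d-2$. In the dimensions $d\ge64$ of Theorem 2(a), it stops being extremal at the next value of $k$.

*2) Scope of the model.* Every nonnegative demand matrix of rank at most $d$ has the form (1). If demands carry additional file-specific noise of mean zero, the results apply to their expectations. All bounds describe the worst case, and a particular network may retain much more.

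*3) What is not settled.* For general $d$, we locate the threshold only as $(2+o(1))\sqrt d$, and establish the constant 2 on the plateau only for $k=o(d)$. For superpolynomial $k$, the bounds in Corollary 2 differ by a factor of order $\sqrt{\ln(ed/\ln k)}$. The same logarithm separates the rank bound of [10] from the random construction.

## VII. Conclusion

We have measured the value of partial location awareness under a linear popularity model. Each of the first $\lfloor2\sqrt d-2\rfloor$ profiles adds exactly $1/(d+1)$ to the guaranteed fraction of hits, and volume sampling from an optimal design attains this guarantee at every EN in expectation. After that point, polynomially many further profiles improve the guarantee by at most a constant factor. Finding the exact threshold in every dimension is left for future work.

## Appendix A: Proof of Lemma 1

Given an instance with cache size $c$, regard each profile $S$ as a single file with attribute vector $\boldsymbol x_S$, and replace $w_n$ by $cw_n$. This gives an instance with cache size 1 and the same $H_k$ and $H^\ast$.

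Conversely, take an instance with cache size 1. Replace each file by $c$ copies and set the cache size to $c$. This multiplies $H^\ast$ by $c$. Given a menu $S_1,\dots,S_k$, draw $f_i$ uniformly from $S_i$. Then

$$\sum_n\max_i h_n(S_i)=c\sum_n\max_i\mathbb E\,d_{f_i,n}\le c\,\mathbb E\sum_n\max_i d_{f_i,n}.$$

So $H_k$ is multiplied by at most $c$, and the two infima agree. ∎

## Appendix B: Proof of Lemma 3

Put

$$p=\pi(B),\qquad \kappa_i=\boldsymbol v_j^\top\boldsymbol v_i,\qquad y=\sum_{i\in B}\pi_i\kappa_i,\qquad g=\mathbb P\{\mathcal M\cap B\neq\emptyset\}.$$

We must show that $g\ge ky/D$. Let $\boldsymbol V_B=\sum_{i\in B}\pi_i\boldsymbol v_i\boldsymbol v_i^\top$. By (2), its eigenvalues $\lambda_1,\dots,\lambda_D$ lie in $[0,1]$ and have sum $m=Dp$. The largest eigenvalue $\lambda$ satisfies $\lambda\le\min\{1,m\}$.

**Two lower bounds on $g$.** Let $\boldsymbol U$ have columns $\sqrt{\pi_i}\,\boldsymbol v_i$ for $i\notin B$. The sum of the principal $k\times k$ minors of $\boldsymbol U^\top\boldsymbol U$ is the $k$-th elementary symmetric polynomial in its eigenvalues. Its nonzero eigenvalues are those of $\boldsymbol U\boldsymbol U^\top=\boldsymbol I_D-\boldsymbol V_B$. For $B=\emptyset$, this shows that the probabilities in Step 2 sum to one. In general, it gives

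$$1-g=\binom Dk^{-1}\sum_{\substack{J\subseteq\{1,\dots,D\}\\|J|=k}}\ \prod_{l\in J}(1-\lambda_l). \tag{5}$$

The numbers $1-\lambda_l$ are nonnegative with mean $1-p$, so Maclaurin's inequality yields

$$g\ge1-(1-p)^k. \tag{6}$$

Next, Bonferroni's inequality gives

$$1-\prod_{l\in J}(1-\lambda_l)\ge\sum_{l\in J}\lambda_l-\sum_{\substack{l,l'\in J\\ l<l'}}\lambda_l\lambda_{l'} .$$

Average this over $J$ in (5), and use $\sum_{l<l'}\lambda_l\lambda_{l'}\le(m^2-\lambda^2)/2$. With $\gamma=(k-1)/d$, we obtain

$$g\ge\frac kD\Big[m-\frac\gamma2\,(m^2-\lambda^2)\Big]. \tag{7}$$

**Two upper bounds on $y$.** Identity (3) with $h\equiv1$ gives $\mathbb E_\pi\kappa=1$, and (2) gives $\mathbb E_\pi\kappa^2=\|\boldsymbol v_j\|^2\le D$. Hence $\kappa$ has variance at most $d$. Since $y-p$ is the covariance of $\kappa$ with the indicator of $B$,

$$y\le p+\sqrt{d\,p(1-p)}. \tag{8}$$

The Cauchy–Schwarz inequality also gives $y^2\le p\,\boldsymbol v_j^\top\boldsymbol V_B\boldsymbol v_j\le pD\lambda$, so

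$$y\le\sqrt{m\lambda}. \tag{9}$$

If $p=0$, then $y=0$ and there is nothing to prove. If $k=1$, then $\gamma=0$, and (7) and (9) suffice because $\lambda\le m$. From now on, let $p>0$, $k\ge2$ and $d\ge(k+2)^2/4$.

**Case 1: $p\le1/k$.** We have

$$m-\sqrt{m\lambda}=\frac{m-\lambda}{1+\sqrt{\lambda/m}} .$$

By (7) and (9), it is therefore enough to prove

$$\gamma\,(m+\lambda)\big(1+\sqrt{\lambda/m}\big)\le2. \tag{10}$$

Since $(k+2)^2-12(k-1)=(k-4)^2$,

$$\gamma\le\frac{4(k-1)}{(k+2)^2}\le\frac13. \tag{11}$$

If $m\le1$, the left side of (10) is at most $4\gamma<2$.

Suppose that $m>1$, and put $t=\sqrt m$. The inequality $(t-1)(t^2-3t+4)\ge0$ is equivalent to $t+1/t\le(m+7)/4$. As $\lambda\le1$, the left side of (10) is at most

$$\gamma\Big(m+1+t+\frac1t\Big)\le\frac{\gamma(5m+11)}4\le\frac{5(k-1)+\gamma(11k+5)}{4k},$$

where the last step uses $m\le(d+1)/k$ and $\gamma d=k-1$. This is at most 2 provided that $\gamma(11k+5)\le3k+5$. By (11), it suffices to check that

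$$(3k+5)(k+2)^2-4(k-1)(11k+5)=3(k+1)(k-5)^2+11k-35$$

is nonnegative. It equals 68 at $k=2$ and 46 at $k=3$, and it is positive for $k\ge4$. This proves (10).

**Case 2: $p\ge1/k$.** By (6) and (8), it is enough to prove

$$(1-p)^k\le1-\frac k{d+1}\Big(p+\sqrt{d\,p(1-p)}\Big). \tag{12}$$

The right side is nondecreasing in the real variable $d\ge1$, so we may take $d=(k+2)^2/4$. Put

$$L=4(d+1)=k^2+4k+8,\qquad s=1-2p\in[-1,\,1-2/k].$$

Since $2\sqrt{p(1-p)}=\sqrt{1-s^2}\le1-s^2/2$, the right side of (12) is at least $R(s)/L$, where

$$R(s)=8+2ks+\tfrac12k(k+2)s^2 .$$

This quadratic has negative discriminant and is therefore positive. It remains to show that

$$L\Big(\frac{1+s}2\Big)^k\le R(s). \tag{13}$$

For $s>-1$, the derivative of $(1+s)^k/R(s)$ has the sign of

$$kR(s)-(1+s)R'(s)=k\Big[6+(k-4)s+\tfrac12(k^2-4)s^2\Big].$$

For $k=2$, the bracket equals $6-2s>0$. For $k\ge3$, its discriminant is $64-8k-11k^2<0$, so it is again positive. Hence (13) only needs to be checked at $s=1-2/k$, where it reads

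$$L\Big(1-\frac1k\Big)^k\le\frac{k^2}2+k+2+\frac4k .$$

For $k=3$, this is $232/27\le65/6$. For $k=2$ and $k\ge4$, it follows from $(1-1/k)^k<1/e<3/8$ and

$$\frac{k^2}2+k+2+\frac4k-\frac{3L}8=\frac{(k-4)(k^2-8)}{8k}\ge0 .\qquad∎$$

## Appendix C: Proofs of Theorem 1 and Corollary 1

Let $j$ maximize $h_n$ on $\mathcal S$, and let $B_t=\{i\in\mathcal S:h_n(i)>t\}$. Since $h_n\ge0$, Lemma 3 and (3) give

$$\begin{aligned}
\mathbb E\Big[\max_{i\in\mathcal M}h_n(i)\Big]&=\int_0^\infty\mathbb P\{\mathcal M\cap B_t\ne\emptyset\}\,\mathrm dt\\
&\ge\frac kD\int_0^\infty\sum_{i\in B_t}\pi_i\,\boldsymbol v_j^\top\boldsymbol v_i\,\mathrm dt\\
&=\frac kD\sum_i\pi_i\,(\boldsymbol v_j^\top\boldsymbol v_i)\,h_n(i)=\frac kD\,h_n(j).
\end{aligned}$$

Replacing placeholders by profiles cannot decrease the maximum, so (4) holds. Take $\mathcal S$ to be the list of all profiles and sum (4) over $n$. Some menu achieves at least the expected total, and hence $H_k\ge kH^\ast/(d+1)$.

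For the reverse inequality, let $c=1$ and take $d+1$ files whose attribute vectors are the vertices of a simplex. Take $d+1$ ENs whose demands are the barycentric coordinates. The demand matrix is the identity, so $H^\ast=d+1$ and $H_k=k$. Lemma 1 extends the bound to every $c$, which proves Theorem 1.

For Corollary 1, put $\delta=2c\eta\|\tilde{\boldsymbol\theta}_n-\boldsymbol\theta_n\|$. For any two profiles, the difference $h_n(S)-h_n(S')=(\boldsymbol x_S-\boldsymbol x_{S'})^\top\boldsymbol\theta_n$ is within $\delta$ of its estimate. Choosing from any collection by the estimated score therefore loses at most $\delta$. Applying this once to the menu and once to the collection of all profiles, we get

$$\mathbb E\,[h_n(S_n)]\ge\frac kD\,(h_n^\ast-\delta)-\delta\ge\frac kD\,h_n^\ast-2\delta .\qquad∎$$

## Appendix D: Proof of Theorem 2

By Lemma 1, we may take $c=1$. Suppose that $F=N$, that $d_{n,n}=1$, and that $0\le d_{f,n}\le\beta\le1$ for $f\ne n$. Then $H^\ast=N$. A menu contains the file $f=n$ for at most $k$ ENs, and every other EN receives at most $\beta$. Hence

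$$\phi(d,k)\le\beta+\frac kN. \tag{14}$$

Any $N$ unit vectors $\boldsymbol x_f\in\mathbb R^d$ with pairwise inner products in $[-\mu,\mu]$, where $\mu\le1$, give such an instance. Indeed, we may take

$$\boldsymbol\theta_n=\frac{\boldsymbol x_n}{1+\mu},\qquad w_n=\frac\mu{1+\mu},\qquad\beta=\frac{2\mu}{1+\mu}. \tag{15}$$

*(a)* When $d\ge4$ is a power of 4, the Kerdock construction gives $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm1/\sqrt d$ [14]. Using (14) and (15) with $N=d(d+2)/2$ and $\mu=1/\sqrt d$ gives the stated bound.

Now let $s=\sqrt d\ge8$ and $k=2s-1$. Then

$$\frac k{d+1}-\frac2{s+1}=\frac{s-3}{(s+1)(s^2+1)}\ \ge\ \frac4{s(s^2+1)}\ >\ \frac{2(2s-1)}{s^2(s^2+2)}=\frac kN,$$

where the first inequality is equivalent to $s^2-7s-4\ge0$. Thus $\phi(d,k)<k/(d+1)$. Since $1/(d+1)>1/N$, the gap between $k/(d+1)$ and the upper bound grows with $k$. So strict inequality holds for all $k\ge2s-1$, while Theorem 1 gives equality for $k\le2s-2$.

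*(b)* Index files and ENs by the $N=q^{r+1}$ polynomials of degree at most $r$ over $\mathbb F_q$. Let $\boldsymbol x_f\in\{0,1\}^{q^2}$ be the indicator of the graph of $f$, padded with zeros to length $d$. Put $\boldsymbol\theta_n=\boldsymbol x_n/q$ and $w_n=0$. Each graph has $q$ points, and two distinct graphs share at most $r$ points. So (14) applies with $\beta=r/q$.

*(c)* Put $N=kd$ and $\mu=2\sqrt{(\ln N)/d}$. The claim is trivial if $\mu>1$. Otherwise, draw $N$ independent uniform vectors from $\{\pm1/\sqrt d\}^d$. By Hoeffding's inequality, the probability that some pair has inner product outside $[-\mu,\mu]$ is at most $N(N-1)e^{-d\mu^2/2}<1$. Hence suitable vectors exist, and (14) and (15) give $\phi(d,k)\le2\mu+1/d$. ∎

## Appendix E: Proof of Theorem 3

Put $\tau=T_r(2/a-1)$. We may assume that $\tau^2>D_r$, since otherwise the bound is trivial.

Apply Lemma 2 to the list of all profiles and the space of polynomials of degree at most $r$ in $\boldsymbol x_S$. Its dimension is at most $D_r$. By (2) and the Cauchy–Schwarz inequality, every $Q$ in this space satisfies

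$$\max_SQ(S)^2\le D_r\,\mathbb E_\pi Q^2. \tag{16}$$

Fix an EN with $h_n^\ast>0$. Let $z=h_n/h_n^\ast\in[0,1]$ and $Q=T_r(2z/a-1)$. As a function of $z$, $Q^2$ is at most 1 on $[0,a]$. It is convex on $[a,1]$, with endpoint values 1 and $\tau^2$. Therefore

$$Q^2\le1+\frac{\tau^2}{1-a}\,(z-a)_+ .$$

Since $z=1$ at some profile, (16) gives $\mathbb E_\pi Q^2\ge\tau^2/D_r$. It follows that

$$\Delta:=\mathbb E_\pi(z-a)_+\ \ge\ (1-a)\Big(\frac1{D_r}-\frac1{\tau^2}\Big)>0 .$$

Form the menu from $k$ independent draws from $\pi$, and let $p=\pi\{z>a\}>0$. Given that some draw has $z>a$, the first such draw has mean $a+\Delta/p$. Using $(1-p)^k\le1/(1+kp)$, we obtain

$$\mathbb E\Big[\max_{S\in\mathcal M}z(S)\Big]\ge\big(1-(1-p)^k\big)\Big(a+\frac\Delta p\Big)\ge\frac{kp\,a+k\Delta}{kp+1}\ge\min\{a,\,k\Delta\}.$$

The law of the menu does not depend on $n$. Inserting the bound on $\Delta$, multiplying by $h_n^\ast$ and summing over the ENs proves the theorem. ∎

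## Appendix F: Proof of Corollary 2

Let $k_0=\lfloor2\sqrt d-2\rfloor$, and let $q$ be the largest prime not exceeding $\sqrt d$. By the prime number theorem, $q=(1-o(1))\sqrt d$. Theorem 1 gives $\phi(d,k)$ exactly for $k\le k_0$. For $k\ge k_0$, monotonicity gives

$$\phi(d,k)\ge\frac{k_0}{d+1}=\frac{2-o(1)}{\sqrt d}. \tag{17}$$

*Part 1.* For $k=o(d)$, Theorem 2(b) with $r=2$ matches (17). Along powers of 4, Theorem 2(a) matches it for $k=o(d^{3/2})$.

*Part 2.* Apply Theorem 3 with $r=2$ and $a=3/\sqrt d$. Here $D_2=(1/2+o(1))d^2$ and $T_2(2/a-1)=(8/9+o(1))d$. For $k\ge5d^{3/2}$, the second term in the minimum is at least

$$\frac{5\,(2-81/64)-o(1)}{\sqrt d},$$

which exceeds $3/\sqrt d$ for large $d$.

*Part 3.* Theorem 2(b) with $r=\lceil2A\rceil$ gives $\phi(d,k)\le(r+1+o(1))/\sqrt d$ for $k\le d^A$. Combine this with Theorem 1 and (17).

*Part 4.* The upper bound follows from Theorem 2(c), since $\ln(kd)\le3\ln k$.

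For the lower bound, put $\Lambda=\ln(ed/\ln k)\ge1$ and $r_0=(\ln k)/(4\Lambda)\le d/4$. If $r_0<1$, the claim follows from (17). Otherwise, let $r=\lfloor r_0\rfloor\ge r_0/2$. We have $D_r\le(2ed/r)^r$, and $t\ln(2ed/t)$ is increasing on $(0,d]$. Hence

$$\ln D_r\le r_0\ln\frac{2ed}{r_0}=\frac{\ln k}{4\Lambda}\,(\ln8+\Lambda+\ln\Lambda)\le\ln k .$$

Take $a=\frac14\sqrt{r/d}\le\frac14$. Since $T_r(u)\ge u^r$ for $u\ge1$, and $2/a-1\ge1/a$,

$$T_r(2/a-1)^2\ge(16d/r)^r\ge2D_r .$$

The second term in Theorem 3 is thus at least $3k/(8D_r)\ge3/8>a$. We conclude that

$$\phi(d,k)\ge a\ge\frac14\sqrt{\frac{\ln k}{8\Lambda d}} .\qquad∎$$
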